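# Generalized Assignment with Large Groups via Repacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Group GAP, items are assigned to $m$ unit bins, profits depend on the bin, and a group of items pays only if all of it is packed. A $\frac16$-approximation is known when every group has size at most $\frac m2$. Above $\frac{2m}3$ no constant ratio is possible, because it is hard even to decide whether one group fits. We ask what happens when this obstacle is removed, and each group comes with a feasible packing.

If groups have size at most $\delta m$, the best approximation factor is then $\frac{2}{1-\delta}\pm O(1)$, unless P = NP. For a single group and $\delta>\frac56$ we determine it up to an additive 1. The sharp lower bound uses the recent additive hardness of bin packing; a self-contained reduction gives half of it.

We also obtain two results in which no packings are given. Group GAP has a $\frac1{9.17}$-approximation for groups of size up to $\frac{2m}3$. This settles an open problem of Kulik, Sarpatwar, Schieber and Shachnai, and locates the threshold for constant ratios at exactly $\frac{2m}3$. Moreover, the ratio $\frac16$ extends to all instances whose groups of size above $\frac m2$ fit into $(1-\varepsilon)m$ bins.

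## 1 Introduction

The generalized assignment problem (GAP) asks for a most profitable placement of items in capacitated bins. In its group version, Group GAP, there are $m$ bins of capacity 1 and a set $I$ of $n$ items, partitioned into groups. Item $i$ has a rational size $s_i\in(0,1]$ and earns $p_{i,j}\ge0$ in bin $j$. An assignment $U=(U_1,\dots,U_m)$ of disjoint sets of items is *feasible* if $s(U_j)=\sum_{i\in U_j}s_i\le1$ for all $j$. We seek a feasible assignment that maximizes the profit of the items whose entire group is assigned.

A *packing* of $S\subseteq I$ is a feasible assignment of exactly the items in $S$. An instance is *$\delta$-bounded* if $s(G)\le\delta m$ for each group $G$. A group is *large* if $s(G)>\frac m2$.

The known proofs that large groups are inapproximable do not use the bin-dependent profits. They hide a packing of a single group, so that an algorithm cannot earn anything. In applications this is often not the difficulty. A provider that already stores a video on its servers knows one way to store it, and wants a better one when demand shifts. We therefore call an instance *certified* if every large group is supplied with a packing, and ask:

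> *Are large groups hard only because it is hard to fit them? How well can certified instances be approximated?*

### 1.1 Prior Work

GAP has a $\frac12$-approximation based on the rounding of Shmoys and Tardos [12, 2]. Fleischer et al. [7] improved the ratio to $1-e^{-1}$. Adany et al. [1] studied groups whose items must go to distinct bins.

Chen and Zhang [3] considered Group GAP with profits that do not depend on the bin. They gave a $(\frac12-\varepsilon)$-approximation for $\delta\le\frac23$, and ruled out constant ratios for $\delta>\frac23$ unless P = NP. Castillo-Zunino and Keskinocak [4] handled larger groups in that setting by exceeding the capacities. With such profits, all packings of a group are equally good, so a certificate leaves nothing to optimize within the group.

The closest work is that of Kulik, Sarpatwar, Schieber and Shachnai [10], who introduced Group GAP and obtained the ratio $\frac16$ for $\delta=\frac12$. They select groups of total size at most $\frac m2$, and use the reserved half of the capacity to repair an LP rounding. They left open whether any constant ratio is possible for $\delta\in(\frac12,\frac23]$. We know of no later progress on this range, and of no work on certified instances.

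Two recent preprints [11, 5] show that bin packing is NP-hard to approximate within any additive constant. We use them only in Corollary 8.

### 1.2 Contribution and Techniques

Throughout, let
$$D=\Big\lceil\frac{2}{1-\delta}\Big\rceil,\qquad \gamma=\frac{2e}{e-1}<3.17 .$$

For certified $\delta$-bounded instances with $\frac12<\delta<1$ we achieve the ratio $\frac1{D+\gamma}$, and $\frac1D$ when there is a single group. For $\delta>\frac56$, no ratio above $\frac1{D-1}$ is possible, even for a single group, unless P = NP. At $\delta=1$ the best ratio is $m^{-1+o(1)}$. Thus certificates replace the cliff at $\frac23$ by a gradual decline, governed by the free volume.

For $\delta\le\frac23$ certificates can be computed, and we obtain a $\frac1{9.17}$-approximation for the original problem. Free bins turn out to be worth much more than free volume. If each large group fits into $(1-\varepsilon)m$ bins, we achieve the expected ratio $\frac16$ for every fixed $\varepsilon>0$, without certificates.

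The main tool is a new filling phase. Given one packing of a set and an unrelated target assignment, we construct $D$ packings such that every item reaches its target bin in at least one of them. We keep the larger items together as in the given packing, and let the smaller ones travel in the gaps. A counting argument shows that the gaps suffice, and a bipartite edge coloring produces the packings.

For the matching lower bound, we show that beating $\frac1{D-1}$ would let us repeatedly improve a bin packing solution until it is within a constant of optimal.

## 2 Approximation Algorithm

### 2.1 Basic Definitions and Tools

For an assignment $U$, let $I(U)=\bigcup_jU_j$ and $p(U)=\sum_j\sum_{i\in U_j}p_{i,j}$. We call $U$ *almost feasible* if it becomes feasible after removing at most one item from each bin.

Let $p^*(S)$ be the largest profit of a packing of $S$. Define
$$\phi(S)=\max\Big\{\sum_{i\in S}\sum_j p_{i,j}x_{i,j}\ :\ \sum_jx_{i,j}\le1\ \ \forall i,\quad \sum_{i\in S}s_ix_{i,j}\le1\ \ \forall j,\quad x\ge0\Big\}.$$
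Then $\phi(S)\ge p^*(S)$. For a set $\mathcal H$ of groups, put $\psi(\mathcal H)=\phi(\bigcup_{G\in\mathcal H}G)$. We use the following results, of which (b) rests on [12].

**Theorem 1 ([10]).** *Let $S$ be a union of groups.*

(a) *The function $\psi$ is monotone and submodular.*

(b) *If $s(S)\le m$, one can find in polynomial time an almost feasible $U$ with $I(U)=S$ and $p(U)\ge\phi(S)$.*

(c) *If $s(S)\le\frac m2$, one can find in polynomial time a packing of $S$ of profit at least $\phi(S)/2$.*

(d) *Instances without large groups have a polynomial-time $\frac16$-approximation.*

We also use a standard greedy argument.

**Observation 2.** *Suppose $s(S)\le(1-r)m$. A feasible assignment of a subset of $S$ that includes all items of size above $r$ extends to a packing of $S$, without moving any item.*

Indeed, at every step some bin has load at most $1-r$, and can take the next item.

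The next two theorems deal with a single large group. They are proved in Sections 3 and 4.

**Theorem 3 [Filling from a given packing].** *Let $0<\delta<1$ and $s(S)\le\delta m$. Given a packing $Q$ of $S$ and an almost feasible assignment $U$ with $I(U)=S$, one can find in polynomial time a packing of $S$ of profit at least $p(U)/D$. If $U$ is feasible, the profit is at least $p(U)/(D-1)$.*

**Theorem 4 [Spare bins].** *Fix $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given a set $S$ that fits into $(1-\varepsilon)m$ bins, returns a packing of $S$ of expected profit at least $0.361\,p^*(S)$.*

### 2.2 The Algorithm

A solution contains at most one large group, so large groups can be treated one at a time.

**Algorithm 1.**

1. Apply Theorem 1(d) to the groups that are not large.
2. Maximize $\psi(\mathcal H)$ subject to $\sum_{G\in\mathcal H}s(G)\le\frac m2$, using Sviridenko's $(1-e^{-1})$-approximation for monotone submodular maximization under a knapsack constraint [13]. Pack the chosen groups by Theorem 1(c).
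3. For each large group $G$, compute a packing of $G$ alone.
4. Return the most profitable solution found.

**Lemma 5.** *If Step 3 obtains (expected) profit at least $p^*(G)/\alpha$ for every large $G$, then Algorithm 1 has (expected) ratio $1/\max\{6,\alpha+\gamma\}$.*

*Proof.* If an optimal solution packs no large group, Step 1 earns $\mathrm{OPT}/6$. Otherwise it packs one large group $G$ and a set $\mathcal H$ of other groups, of total size below $\frac m2$. Hence $\mathrm{OPT}\le p^*(G)+\psi(\mathcal H)$. Step 3 earns $p^*(G)/\alpha$ and Step 2 earns $\psi(\mathcal H)/\gamma$. The larger of these is at least $\mathrm{OPT}/(\alpha+\gamma)$. ∎

**Theorem 6.** *Group GAP has polynomial-time algorithms with the following ratios.*

(a) *$\frac1{D+\gamma}$ on certified $\delta$-bounded instances, for $\frac12<\delta<1$. For a single group the ratio is $\frac1D$.*

(b) *$1/\max\{6,m+\gamma\}$ on all certified instances.*

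(c) *$\frac1{6+\gamma}>\frac1{9.17}$ on all $\frac23$-bounded instances.*

(d) *$\frac16$ in expectation if every large group fits into $(1-\varepsilon)m$ bins, for any fixed $\varepsilon>0$.*

*Proof.* (a) In Step 3, apply Theorem 1(b) and then Theorem 3. This earns $\phi(G)/D\ge p^*(G)/D$. As $D\ge5$, Lemma 5 gives the first claim. A single group is handled by Step 3 if it is large, and by Theorem 1(c) otherwise.

(b) Shift the bins of the certificate cyclically in all $m$ ways. The profits of these packings sum to $\sum_{i\in G}\sum_jp_{i,j}\ge p^*(G)$. So we may take $\alpha=m$.

(c) A bin holds at most two items of size above $\frac13$. For each large group $G$, the minimum number of bins needed for these items is therefore given by a maximum matching among the pairs that fit together. If this number exceeds $m$, no solution contains $G$, and we delete it. Otherwise Observation 2, with $r=\frac13$, yields a certificate. Now apply (a), with $D=6$.

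(d) By Theorem 4 we may take $\alpha=1/0.361<2.78$. Then $\alpha+\gamma<6$. ∎

## 3 Filling Phase

The bins are identical, so the contents of any bin of $Q$ can be moved to any other bin. We set up a bipartite graph in which each edge represents a move that brings some items to their target. Moves that form a matching can be made together, so it suffices to bound the degrees.

**Proof of Theorem 3.** Put $r=1-\delta$. Let $k=D-1$ if $U$ is feasible, and $k=D$ otherwise. In both cases $k\ge\frac2r-1$.

An item is *heavy* if its size exceeds $r$, and *light* otherwise. Let $V$ be the total size of the light items of $S$. For $b=1,\dots,m$, the *bundle* $H_b$ is the set of heavy items in $Q_b$, and its *gap* is $g_b=1-s(H_b)$. Since $s(S)\le(1-r)m$,
$$\sum_bg_b\ \ge\ rm+V. \tag{1}$$

*Cutting the target into pieces.* For each bin $j$, make every light item of $U_j$ a *packet*. Then merge packets of $U_j$ as long as two of them have total size at most $r$. The *pieces* of bin $j$ are its final packets and the heavy items of $U_j$.

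Any two pieces of one bin have total size above $r$. Hence any $t\ge2$ of them have total size above $tr/2$. A collection of pieces of one bin with total size at most 1 thus has fewer than $\frac2r$ members, that is, at most $D-1$. If $U$ is only almost feasible, this applies to all pieces of the bin but one. So every bin has at most $k$ pieces.

Call a packet *thick* if its size exceeds $r/2$, and *thin* otherwise. There are at most $2V/r$ thick packets. Each bin has at most one thin packet, so there are at most $2V/r+m$ packets in all.

*Attaching packets to bundles.* We attach each packet to a bundle whose gap is at least the size of the packet, giving bundle $b$ at most $c_b=k-|H_b|$ packets. The packets of a bundle will use its gap one at a time. Since $|H_b|\le(1-g_b)/r$ and $g_b\le1$,
$$c_b\ \ge\ \frac{1+g_b-r}{r}>0\qquad\text{and hence}\qquad c_b\ \ge\ \frac2r\Big(g_b-\frac r2\Big).$$
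For $\theta\in\{\frac r2,r\}$, it follows from (1) that
$$\sum_{b:\,g_b\ge\theta}c_b\ \ge\ \frac2r\sum_{b:\,g_b\ge\theta}(g_b-\theta)\ \ge\ \frac2r\sum_b(g_b-\theta)\ \ge\ \frac2r\big(V+(r-\theta)m\big).$$

For $\theta=r$ the right side is $2V/r$. So we can attach all thick packets to bundles with gap at least $r$. For $\theta=\frac r2$ it is $2V/r+m$. So afterwards, the bundles with gap at least $\frac r2$ can still take all thin packets.

*Coloring.* Form a bipartite multigraph with the bundles on one side and the bins on the other. For each piece of bin $j$, join $j$ to the bundle that contains the piece or to which it is attached. All degrees are at most $k$. By König's edge coloring theorem [9], the edges split into at most $k$ matchings, which can be found in polynomial time.

Fix one of these matchings, and extend it to a bijection $\pi$ from bundles to bins. Put $H_b$ in bin $\pi(b)$. If the matching has an edge at $b$ that represents a packet, add this packet to the same bin, where it fits in the gap. The result is feasible and contains all heavy items. By Observation 2 it extends to a packing of $S$.

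In this packing, every piece of the matching lies in the bin that $U$ prescribes for it. Each item belongs to a piece, and profits are non-negative. So the profits of the at most $k$ packings sum to at least $p(U)$, and we return the best one. ∎

## 4 Spare Bins

With spare bins we can abandon the bundles and sample a new packing. The rounding below follows Fleischer et al. [7]. To place the items that it misses, we use the idea of Fernandez de la Vega and Lueker [6] that an item can take the place of a larger one.

**Proof of Theorem 4.** Decreasing $\varepsilon$, we may assume that $h=1/\varepsilon$ is an integer. In this proof an item is *heavy* if its size exceeds $\varepsilon$, and *light* otherwise. A bin holds at most $h$ heavy items. Since $s(S)\le(1-\varepsilon)m$, Observation 2 lets us add any missing light items at the end. Let $m_0$ be a sufficiently large constant depending on $\varepsilon$.

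**Case 1: $m\le m_0$.** There are at most $hm_0$ heavy items, and we try all their packings. For each one, we assign light items to the remaining capacities by the $\frac12$-approximation for GAP [12, 2]. The best outcome earns at least $p^*(S)/2$.

**Case 2: $m>m_0$.** The scheme of [6] packs $S$ into $(1+\frac\varepsilon4)(1-\varepsilon)m+O_\varepsilon(1)\le(1-\frac\varepsilon2)m$ bins. This gives a packing $Q$ with at least $\varepsilon m/2$ empty bins.

*The relaxation.* Let $C$ range over the sets of heavy items with $s(C)\le1$, including the empty set. There are polynomially many. We use variables $z_{j,C}\ge0$, and variables $y_{i,j,C}\in[0,z_{j,C}]$ for the light items $i$ with $s_i\le1-s(C)$. Write $x_{i,j}=\sum_{C\ni i}z_{j,C}$ for heavy $i$, and $x_{i,j}=\sum_Cy_{i,j,C}$ for light $i$. Maximize $\sum_{i,j}p_{i,j}x_{i,j}$ subject to
$$\sum_Cz_{j,C}=1\quad\forall j,\qquad\qquad \sum_is_i\,y_{i,j,C}\le(1-s(C))\,z_{j,C}\quad\forall j,C,$$
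$$\sum_jx_{i,j}=1\quad\text{for heavy }i,\qquad\qquad\sum_jx_{i,j}\le1\quad\text{for light }i.$$
Every packing of $S$ gives a solution, so the optimum $\Lambda$ is at least $p^*(S)$.

*Sampling.* The bins act independently. With probability $0.1$, bin $j$ is *passive*. It then picks a uniformly random bin of $Q$, lets $C_j$ be the set of heavy items there, and makes no offer.

Otherwise bin $j$ draws $C_j=C$ with probability $z_{j,C}$. The vector $(y_{i,j,C}/z_{j,C})_i$ lies in the fractional knapsack polytope of capacity $1-s(C)$. Write it as a convex combination of vertices, and draw a vertex accordingly. This vertex has at most one fractional coordinate. We choose a set $L_j$ of light items as follows.

- With probability $\frac12$, the set $L_j$ consists of the coordinates equal to 1.
- Otherwise, $L_j$ consists of the fractional item with probability equal to its coordinate, and is empty in all other cases.

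The bin *offers* a place to each item of $C_j\cup L_j$. Note that $s(C_j\cup L_j)\le1$.

Each item accepts its most profitable offer, if it has one. Let $W$ be the resulting profit. Bin $j$ makes an offer to item $i$ with probability $0.9\,x_{i,j}$ if $i$ is heavy, and $0.45\,x_{i,j}$ if it is light. Fix $i$ and $u\ge0$, and let $X=\sum_{j:\,p_{i,j}>u}x_{i,j}\le1$. Item $i$ receives an offer of profit above $u$ with probability at least
$$1-e^{-0.45X}\ \ge\ (1-e^{-0.45})X.$$
Integrating over $u$ and summing over $i$ gives $\mathbb E[W]\ge0.362\,\Lambda$.

*Placing the other heavy items.* Number the heavy items $1,2,\dots$ by non-increasing size. There are at most $hm$ of them. A pair $(i,j)$ with $i\in C_j$ is a *slot of rank $i$*. The expected number of slots of each rank is $0.9+0.1=1$.

Let $N_k$ count the slots of rank at most $k$, so that $\mathbb E[N_k]=k$. Let $Z$ count the passive bins that picked an empty bin of $Q$, so that $\mathbb E[Z]\ge\varepsilon m/20$. The sampling *succeeds* if
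$$Z\ge\frac{\varepsilon m}{40}\qquad\text{and}\qquad N_k\ge k-\frac{\varepsilon m}{40}\quad\text{for all }k.$$
Each of these variables is a sum of $m$ independent terms in $[0,h]$. Conditioning on the outcome of one bin changes its mean by at most $h\le\varepsilon m/80$. By Hoeffding's inequality, the probability of failure, conditioned on any outcome of any one bin, is at most
$$(hm+1)\exp\big(-2(\varepsilon/80)^2m/h^2\big)\ \le\ 10^{-3}. \tag{2}$$

On failure we return $Q$. On success, a heavy item $i$ that accepted an offer from $j$ takes the slot $(i,j)$. We scan the other heavy items in order. Item $i$ takes a free slot of rank at most $i$ if there is one, and is set aside otherwise. No bin overflows, since no item is larger than the item that defined its slot.

Let $k$ be the last item set aside, if any. When it was scanned, all $N_k$ slots of rank at most $k$ were held by items numbered below $k$. So at most $k-N_k\le Z$ items are set aside, and each can have an empty bin to itself. Adding the missing light items gives a packing of profit at least $W$.

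Finally, let $W_j$ be the total profit in bin $j$ of the items to which $j$ makes an offer. Then $W\le\sum_jW_j$ and $\sum_j\mathbb E[W_j]\le\Lambda$. Since $W_j$ depends only on the outcome of bin $j$, inequality (2) gives $\mathbb E[W\cdot\mathbf 1_{\text{failure}}]\le10^{-3}\Lambda$. The expected profit is therefore at least $0.361\,\Lambda$. ∎

## 5 Hardness of Repacking

Both reductions produce a single group together with a packing. The only non-zero profits belong to certain *prize* items, each of which earns 1 in bin 1.

To make an instance $\delta$-bounded, we dilute it. Let $r=1-\delta>0$ and $r<\rho<\frac12$. Suppose we have $m'$ bins and items of total size at most $m'+1$. We add $f\ge(m'+1)/(\rho-r)$ further bins and $f$ *fillers* of size $1-\rho$. With $m=m'+f$, the total size is then at most
$$m'+1+f(1-\rho)\ \le\ f(1-r)\ \le\ \delta m.$$

### 5.1 The Sharp Bound

Call a bin packing instance *$\tau$-limited* if no bin can hold more than $\tau$ of its items.

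**Theorem 7.** *Fix an integer $\tau\ge3$ and $\delta\in(1-\frac1{2\tau},1)$. Suppose that a polynomial-time algorithm $\mathcal A$ has ratio greater than $\frac1{D-1}$ on certified $\delta$-bounded instances with one group. Then there are a constant $c$ and a polynomial-time algorithm that, given $B$ and a $\tau$-limited instance that fits into $B$ bins, packs it into $B+c$ bins.*

*Proof.* Let $K=D-1$. Then $K\ge4\tau$ and $\frac1K\le r<\frac2K$. Fix rationals $\rho,\lambda$ with $r<\rho<\lambda<\frac2K$ and $1/\lambda\notin\mathbb Z$, and let $h=\lfloor1/\lambda\rfloor$. Note that $\tau\lambda<\frac12$. Fix a rational $\eta>0$ so small that
$$\tau\lambda+\eta<\tfrac12,\qquad h(\lambda+2\eta)\le1,\qquad 2\tau\eta<\lambda,\qquad\lambda+\eta<\tfrac2K .$$

We may assume that $B$ is at most the number of items. Pad the item sizes with zeros to obtain $\tau B$ numbers $a_i\in[0,1]$. A $\tau$-tuple of them is *good* if its sum is at most 1. By assumption, the numbers can be partitioned into $B$ good tuples.

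We show how to turn $F<B-h$ disjoint good tuples into $F+1$. This suffices. Starting from $F=0$ we reach $F\ge B-h$, and giving each remaining number its own bin uses at most $B+(\tau-1)h$ bins.

*The instance.* Let $A=\lceil(\tau B-F-h)/(\tau-1)\rceil$. Since $B-F>h$, we have $A\ge B+1$. Add at most $\tau-2$ *extra* numbers equal to 2, so that there are exactly
$$(\tau-1)A+F+h \tag{3}$$
numbers. The group consists of:

- a *regular* item of size $\lambda+\eta a$ for each number $a$;
- $A$ *anchors* of size $1-\tau\lambda-\eta$;
- $K$ prizes of size $\frac1K$;
- $f=\max\{K,\lceil(A+2)/(\rho-r)\rceil\}$ fillers.

There are $m=A+1+f$ bins. Anchors and fillers have size above $\frac12$. So in any packing they occupy distinct bins, and exactly one bin, the *open* bin, has neither. By the choice of constants:

- A filler's bin can hold one prize, but not two prizes and not a regular item.
- An anchor's bin can hold any $\tau-1$ regular items. It can hold $\tau$ of them exactly when their numbers sum to at most 1, and it never holds more.
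- The open bin can hold any $h$ regular items, and never more.

*The certificate.* Put the $F$ known tuples with $F$ anchors. Put $\tau-1$ regular items with each other anchor, and $h$ in the open bin. By (3), this uses all regular items. Put the prizes with distinct fillers. The instance is $\delta$-bounded by the dilution bound.

*The optimum.* The $B$ good tuples and the extra items can all be placed with $B+1\le A$ anchors. The open bin is then free for all the prizes, and we may take it to be bin 1. So $\mathrm{OPT}=K$, and $\mathcal A$ returns a packing with at least two prizes in bin 1.

*The improvement.* Bin 1 of this packing has no filler, and its prizes occupy at least $\frac2K>\lambda+\eta$. If it has an anchor, it holds at most $\tau-2$ regular items. If it is the open bin, it holds at most $h-1$.

Let $F'$ be the number of anchor bins with $\tau$ regular items. In both cases, the number of regular items is at most $(\tau-1)A+F'+h-1$. Comparing with (3) gives $F'\ge F+1$. These $F'$ bins contain no extra item, so they give disjoint good tuples. ∎

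For every fixed $c$, it is NP-hard to distinguish $\tau$-limited instances that fit into $B$ bins from those that do not fit into $B+c$ bins. This is proved for $\tau=5$ in [11], where all sizes exceed $\frac16$. For $\tau=3$ it follows from Doron-Arad [5], who obtains a gap of $\Omega(\log^*B)$. The algorithm of Theorem 7 distinguishes the two cases if we stop it as soon as an improvement step fails.

**Corollary 8.** *Fix $\delta\in(\frac56,1)$. Unless P = NP, certified $\delta$-bounded instances with one group have no polynomial-time approximation with ratio greater than $\frac1{D-1}$.* (For $\delta>\frac9{10}$, either of [11, 5] suffices.)

### 5.2 A Direct Reduction

The next theorem does not depend on [11, 5]. It gives a factor of at least $\frac1{1-\delta}-2$ for $\frac{11}{12}<\delta<1$, and it also covers $\delta=1$.

**Theorem 9.** *Unless P = NP, no polynomial-time algorithm for certified $\delta$-bounded instances with one group has*

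(a) *ratio greater than $\frac1{2t}$, for a fixed integer $t\ge6$ and $1-\frac1{2t}<\delta<1$; or*

(b) *ratio $m^{-1+\varepsilon}$, for a fixed $\varepsilon>0$ and $\delta=1$.*

*Proof.* We reduce from 3-Partition, writing constraints as digits in the usual way [8]. We are given integers $a_1,\dots,a_{3q}\in[1,T]$ of sum $qT$, with $q\ge2$. The question is whether they split into $q$ triples, each of sum at most $T$.

*Vectors.* We use $t$ copies $c=1,\dots,t$ of the input. Copy $c$ has *stations* $(c,1),\dots,(c,q)$ and *links* $(c,0),\dots,(c,q)$. There is also one *hub*, shared by all copies. Our vectors have a *count* coordinate first, then a coordinate for each link, a coordinate for each copy, a *sign* coordinate, and last a *weight* coordinate. Unspecified entries are 0. Let $w_j=2T(q-j)$.

Each of the following *core* items has count 1.

- Link $(c,j)$ has two items $e^-_{c,j}$ and $e^+_{c,j}$, with a 1 in the coordinate of the link. In addition, $e^+_{c,j}$ has sign 1 and weight $w_j$.
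- Copy $c$ has an item for each $a_i$, with a 1 in the coordinate of the copy and weight $a_i$.

The capacity vectors are as follows.

- Station $(c,j)$ has count 5, a 1 at links $(c,j-1)$ and $(c,j)$, a 3 at copy $c$, sign 1, and weight $w_{j-1}+T$.
- The hub has count $2t$, a 1 at links $(c,0)$ and $(c,q)$ for every $c$, sign $t$, and weight $tw_0$.

In every coordinate except the last, the items and the capacities have the same total.

*Sizes.* Let $Z$ be the sum of all entries of all these vectors. Read each vector as an integer in a base $M>2Z$, with the count as the leading digit. Divide all these integers by that of the hub. This defines the item sizes and the station capacities, and the hub has capacity 1.

Every core item has size at least $1/(2t+Z/M)$. Every station has capacity at most $5.5/(2t)<\frac12$. For each station, add an anchor whose size is 1 minus the capacity of the station. Take $m'=tq+1$ bins.

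For (a), fix a rational $\rho\in(r,\frac1{2t})$, choose $M$ so large that all core items have size above $\rho$, and dilute. For (b), add no fillers.

*Structure of packings.* Anchors and fillers occupy distinct bins, and no core item fits with a filler. So a packing distributes the core items among the stations and the hub, which is the one remaining bin.

Sums of item vectors produce no carries. Hence a set of items fits exactly when its vector sum is lexicographically at most the capacity vector. Since the totals agree, induction on the coordinates shows that every station and the hub meet their capacity exactly in all coordinates but the last. In the last coordinate they do not exceed it.

Thus station $(c,j)$ holds three numbers of copy $c$ and one item from each of its two links, and exactly one of these two has sign 1. Consecutive stations share a link. So each copy $c$ is in one of two states.

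- **State 0.** Every station $(c,j)$ holds $e^-_{c,j-1}$ and $e^+_{c,j}$. This leaves weight $3T$ for its three numbers.
- **State 1.** Every station $(c,j)$ holds $e^+_{c,j-1}$ and $e^-_{c,j}$. This leaves weight $T$.

The hub can take the remaining link items for any combination of states. State 0 is always feasible, and putting all copies in state 0 gives the certificate. State 1 is feasible if and only if the 3-Partition instance has a solution.

*The gap.* The prizes are the $2t$ items $e^-_{c,0}$ and $e^+_{c,q}$. If the instance has a solution, we put all copies in state 1 and make the hub bin 1, earning $2t$. Otherwise all copies are in state 0 in every packing. The prizes then lie in distinct bins, and the profit is at most 1. This proves (a).

For (b), take $t=q^b$, where $b\ge3$ is a constant integer with $\frac b{b+1}\ge1-\varepsilon$. The reduction remains polynomial, and $m\le2q^{b+1}$ gives $m^{1-\varepsilon}<2t$. ∎

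## 6 Discussion and Future Work

Knowing how to pack a group does not make it easy to pack it well. Without spare bins, the loss in the worst case is inversely proportional to the free volume. With any constant fraction of spare bins, it is bounded by an absolute constant.

For one certified group and $\delta>\frac56$, the best factor lies between $D-1$ and $D$. By the last sentence of Theorem 3, the filling phase itself loses only $D-1$, and the additional unit comes from rounding the LP. We do not know whether it can be avoided. Our lower bounds also do not cover certified instances with $\delta\in(\frac23,\frac56]$.

It remains open whether the ratio $\frac16$ holds for all $\frac23$-bounded instances. A proof through Lemma 5 would need a stronger relaxation than $\phi$. To see this, take $m\ge60$ items of size $0.65$ and five prizes of size $\frac15$. This group has size at most $\frac{2m}3$ and $\phi=5$, yet every packing earns at most 1.

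Finally, it would be interesting to know whether polylogarithmically many spare bins suffice in Theorem 4.
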